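# Near-Exact Uncertainty Bounds Under Intermittent Sensing: A Threshold at Three Unstable Directions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected largest eigenvalue of a Kalman filter's error covariance when $m$ sensors miss their measurements independently at random. Bopardikar, Englot and Speranzon bounded this quantity by a recursion with $2^m$ terms per step. Their bound, like the modified Riccati bound, can be exponentially loose even with two states.

We give a deterministic upper bound that is always within a factor $1+\varepsilon$ of the true value. In state dimension one or two, it is computed in time polynomial in the input length and $1/\varepsilon$, with no stability or conditioning assumption. In any fixed higher dimension with nonsingular process noise, the time also depends polynomially on the norms of the transition matrices, the process covariances and their inverses, and on the *third* largest eigenvalue of the dead-reckoning covariance. Two directions may therefore be exponentially unstable. For time-varying systems with three such directions and one sensor, approximation within $2^{T^{1-\eta}}$ over a horizon $T$ is NP-hard for every $\eta\in(0,1)$. We also obtain near-optimal roadmap policies in polynomial time when the dimension is fixed, the process noise is uniformly nonsingular and the dead-reckoning covariance grows polynomially.

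## I. Introduction

A vehicle that localizes itself from beacons, cameras or laser scans cannot count on receiving every measurement. The error covariance $P_t$ of its filter is then random, and a planner needs a guarantee on its size before the mission starts. A loose guarantee is of little use, because it can rank candidate paths in the wrong order.

Building on the belief roadmap of Prentice and Roy [3], Bopardikar, Englot and Speranzon [1] proposed the metric $\mathbb E[\lambda_{\max}(P_t)]$ and bounded it by a scalar recursion (see also the journal version [2]). That recursion enumerates all subsets of the sensors. It also gives a subset no credit unless the subset observes the whole state at a single instant.

This paper makes two contributions. The first is a bound within a factor $1+\varepsilon$ of the metric itself. It takes polynomial time for all systems with at most two states. The same holds in any fixed dimension if the one-step motion data are polynomially bounded, the process noise is well conditioned, and all but two eigenvalues of the dead-reckoning covariance grow polynomially. Nothing is assumed about the number, rank, accuracy or reliability of the sensors. The second contribution is a proof that, unless $\mathrm P=\mathrm{NP}$, "two" cannot be replaced by "three" for time-varying systems, and the dimension cannot be allowed to grow.

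The estimation literature offers several other bounds. Sinopoli *et al.* [4] bound $\mathbb E[P_t]$ by a modified Riccati recursion, which Donley and Moore [10] extend to biased estimators for use in planning. This recursion can diverge while the true mean stays bounded; sharp stability thresholds are studied in [5], [6]. Calle and Bopardikar [9] prove concentration bounds for the steady-state covariance of a randomly drawn sensor set. Closest to our goal are the bounds on the distribution of $P_t$ by Shi, Epstein and Murray [7] and by Rohr, Marelli and Fu [8]. The latter can be made arbitrarily tight with enough computation, but we know of no polynomial-time guarantee on their relative error. The inapproximability results of Ye *et al.* [18] concern choosing or attacking sensors, whereas ours concern evaluating a given sensor suite.

Our recursion merges nearby covariances, which is an established idea. Pruning and quantization of covariances appear in sensor scheduling [14]–[16], and trimming a list of states goes back to approximation schemes for knapsack [17]. The error analysis uses the known nonexpansiveness of Riccati maps [11], [12]; Censi [13] studied intermittent filtering in this geometry. The new step is to show that only polynomially many covariances survive the merging, even when their condition numbers are exponentially large. A grid over all matrices in that range would have exponential size.

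Section II states the problem, and Section III presents the bound and its limits. Section IV treats planning, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1]. An agent with state in $\mathbb R^n$ and $m\ge1$ sensors runs an extended Kalman filter for $T$ steps. Let $F_t$ be the Jacobian of the dynamics and $Q_t\succeq0$ the process noise covariance. Sensor $j$ has Jacobian $H_{j,t}$, noise covariance $R_{j,t}$ and information matrix $M_{j,t}=H_{j,t}'R_{j,t}^{-1}H_{j,t}$. Starting from $P_0\succ0$ and processing one sensor at a time,

$$
P_{t,0}=F_tP_{t-1}F_t'+Q_t,\qquad P_{t,j}=\big(P_{t,j-1}^{-1}+\gamma_{j,t}M_{j,t}\big)^{-1},\qquad P_t=P_{t,m}. \tag{1}
$$

Here $\gamma_{j,t}\in\{0,1\}$ indicates a detection. We call each pair $(t,j)$ a *stage*, so there are $N=(m+1)T$ stages. Write $\ell_t=\lambda_{\max}(P_t)$.

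**Assumption II.1 (Misdetections).** The $\gamma_{j,t}$ are independent, with known probabilities $p_{j,t}=\Pr[\gamma_{j,t}=1]$.

**Assumption II.2 (Nominal trajectory).** All data are evaluated along a nominal trajectory and are therefore deterministic. Also $F_tF_t'+Q_t\succ0$, so that the inverses in (1) exist.

**Assumption II.3 (Encoding).** The data $P_0,F_t,Q_t,M_{j,t},p_{j,t}$ are rational and are listed for every $t$ and $j$. Their total bit length is $L\ge mT$.

In this notation, Theorem III.3 of [1] states that $\mathbb E[\ell_t]\le\bar\ell_t$, where $\bar\ell_0=\ell_0$ and

$$
\bar\ell_t=\mathbb E\left[\frac{a\bar\ell_{t-1}+b}{1+(a\bar\ell_{t-1}+b)\,\lambda_{\min}\big(\sum_j\gamma_{j,t}M_{j,t}\big)}\right]. \tag{2}
$$

We read $a$ and $b$ as upper bounds on $\|F_t\|^2$ and $\|Q_t\|$, as the proof of (2) requires. Matrix norms are spectral norms throughout.

**Problem II.1.** Given $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, compute numbers $B_t$ with $\mathbb E[\ell_t]\le B_t\le(1+\varepsilon)\mathbb E[\ell_t]$.

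**Problem II.2.** Plan a motion whose expected goal uncertainty is within a factor $1+\varepsilon$ of the optimum.

**Remark II.1.** Sampling does not solve Problem II.1. It gives no certain upper bound, and it misses the mean when exponentially unlikely outages dominate it.

## III. Analytical Bound on Performance

For $c\ge1$, write $X\approx_cY$ if $c^{-1}Y\preceq X\preceq cY$. Put $d=n(n+1)/2$.

Let $\alpha$ be the least positive integer that bounds the traces of $P_0^{\pm1}$, $(F_tF_t'+Q_t)^{\pm1}$ and $\sum_jM_{j,t}$ for all $t$. Define

$$
\Lambda=(2\alpha)^{T+1},\qquad \delta=\frac{\varepsilon}{16N},\qquad h=\frac{\delta}{2n\Lambda},\qquad \theta=1+\frac\varepsilon7 .
$$

Note that $\log\Lambda$ is polynomial in $L$.

### A. Bound for each detection pattern

We propagate a list of *atoms* $(w,V)$, each consisting of a weight and a matrix. The initial list is $\{(1,P_0)\}$. Each stage builds a new list from the previous one.

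1. **Branch.** At stage $(t,0)$, the atom $(w,V)$ has the single child $(w,\,F_tVF_t'+Q_t)$. At stage $(t,j)$ with $j\ge1$, its children are $((1-p_{j,t})w,\,V)$ and $(p_{j,t}w,\,(V^{-1}+M_{j,t})^{-1})$.
2. **Round.** Round each entry of each child's matrix to the nearest multiple of $h$, breaking ties upward.
3. **Merge.** Take the rounded children $(w,X)$ in turn. If the new list has a matrix $Y\approx_{1+\delta}X$, add $w$ to the weight of the first such $Y$. Otherwise append $(w,X)$.

A detection pattern $\gamma$ selects one child at each stage, and hence one matrix $V_{t,j}(\gamma)$ in each list.

**Theorem III.1.** *Under Assumption II.2, for every pattern $\gamma$ and every stage,*

$$
P_{t,j}(\gamma)\approx_\Lambda I\qquad\text{and}\qquad V_{t,j}(\gamma)\approx_\theta P_{t,j}(\gamma).
$$

The proof is in Appendix A.

It remains to control the length of the lists. Let $\mathcal R_{t,j}$ be the set of values of $P_{t,j}$ over all patterns. A *$(K,c)$-cover* of a set is a family of at most $K$ positive definite matrices such that every member of the set is $\approx_c$ to one of them.

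The *dead-reckoning covariance* is given by $\Sigma_0=P_0$ and $\Sigma_t=F_t\Sigma_{t-1}F_t'+Q_t$. When $n\ge3$ and every $Q_t\succ0$, define

$$
\kappa=\max_{1\le t\le T}\max\big\{\|F_t\|,\ \|Q_t\|,\ \|Q_t^{-1}\|,\ \lambda_3(\Sigma_t)\big\}\ \ge1, \tag{3}
$$

where $\lambda_3$ is the third largest eigenvalue. The sensors do not enter (3), and neither do the two largest eigenvalues of $\Sigma_t$.

**Theorem III.2 (Reachable covariances).** *Fix $n$, and let Assumptions II.2 and II.3 hold.*

1. *If $n\le2$, each $\mathcal R_{t,j}$ has a $(K,3)$-cover with $K$ polynomial in $L$.*
2. *If $n\ge3$ and every $Q_t\succ0$, each $\mathcal R_{t,j}$ has a $(K,\,324\kappa^3T^3)$-cover with $K$ polynomial in $L$ and $\log\kappa$.*

The proof is in Appendix B. In the plane, all reachable covariances turn out to be nonnegative combinations of $O(N)$ fixed matrices. In higher dimension, we compare the filter with a planar one. The comparison is made over whole trajectories, so its loss does not compound from step to step.

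### B. Bound under stochastic sensor misdetections

Let $\hat\lambda(V)$ be the least multiple of $h$ that is at least $\lambda_{\max}(V)$. Summing over the list at stage $(t,m)$, define

$$
B_t=\theta\sum_{(w,V)}w\,\hat\lambda(V). \tag{4}
$$

The following is our main result.

**Theorem III.3 (Stochastic misdetections).** *Under Assumptions II.1–II.3, for every $n$ and every $1\le t\le T$,*

$$
\mathbb E[\ell_t]\le B_t\le(1+\varepsilon)\,\mathbb E[\ell_t].
$$

*For each fixed $n$, the numbers $B_1,\dots,B_T$ are computed deterministically with a number of bit operations polynomial in*

1. *$L$ and $1/\varepsilon$, if $n\le2$;*
2. *$L$, $1/\varepsilon$ and $\kappa$, if $n\ge3$ and every $Q_t\succ0$.*

The degree of the polynomial depends only on $n$, and the recursion does not need to know $\kappa$. In both cases the cost is polynomial in the number of sensors. For large $n$ and small $m$, however, (2) remains much cheaper to evaluate.

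**Corollary III.1 (Two unstable modes).** *Fix rational matrices $P_0\succ0$, $Q\succ0$ and $F$. Suppose that at most two eigenvalues of $F$, counted with algebraic multiplicity, have modulus greater than one. If $F_t=F$ and $Q_t=Q$, then Problem II.1 is solvable in time polynomial in $L$ and $1/\varepsilon$, for arbitrary time-varying sensors satisfying Assumptions II.1–II.3.*

Both results are proved in Appendix C.

**Remark III.1.** By Theorem III.1, the same list approximates other metrics. If $\mathcal M$ is nonnegative, monotone and homogeneous of degree one, as the trace is, then $\sum w\,\mathcal M(V)$ is within a factor $\theta$ of $\mathbb E[\mathcal M(P_t)]$. Similarly, the total weight of the atoms with $\theta\lambda_{\max}(V)>x$ lies between $\Pr[\ell_t>x]$ and $\Pr[\ell_t>x/\theta^2]$.

### C. Limits on efficiently computable bounds

Call $B$ a *$\rho$-tight bound* if $\mathbb E[\ell_T]\le B\le\rho\,\mathbb E[\ell_T]$.

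**Theorem III.4 (Hardness).** *Suppose $\mathrm P\ne\mathrm{NP}$, and fix $\eta\in(0,1)$.*

1. *For each fixed $n\ge3$, no polynomial-time algorithm computes a $2^{T^{1-\eta}}$-tight bound. This holds even with $P_0=Q_t=I$, one sensor that measures a fixed coordinate with unit noise, probabilities $p_{1,t}\in\{0,\frac12\}$, time-varying integer matrices $F_t$ with $\|F_t\|\le3$, and at most three eigenvalues of each $\Sigma_t$ greater than one.*
2. *If $n$ is part of the input, no polynomial-time algorithm computes a $2^{L^{1-\eta}}$-tight bound, even with $T=1$ and $\kappa=1$.*
3. *No algorithm computes a $(1+\varepsilon)$-tight bound in time polynomial in $L$ and $\log(1/\varepsilon)$, even with $n=2$ and $T=1$.*

The proof is in Appendix D. Part 1 shows that the first case of Theorem III.3 does not extend to $n=3$, and that $\lambda_3$ in (3) cannot be replaced by $\lambda_4$. Its exponent is nearly optimal. On those instances every measurement is missed with probability at least $2^{-T}$, so $\lambda_{\max}(\Sigma_T)$ is already $2^T$-tight.

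## IV. Application to Path Planning Missions

Given an explicit list of candidate trajectories, one can compute (4) at the end of each and choose the smallest. By Theorem III.3, the true expected goal uncertainty of that choice is within a factor $1+\varepsilon$ of the best in the list.

The recursion also lets us optimize over a whole roadmap if the vehicle may react to its detections. Consider a directed graph in which each edge $e$ carries the data $F_e,Q_e,M_{j,e},p_{j,e}$ of one filter step. Detections on different traversals are independent. A *policy* chooses each edge using the detections so far, and must stop at the goal after at most $T$ steps. Its cost is the expected value of $\ell$ when it stops. We assume that the goal is reachable in $T$ steps. The constant $\alpha$ is now taken over all edges, and $L$ is the bit length of the roadmap.

**Algorithm 1.**

1. For $t=1,\dots,T$, each edge $e$ and $j=0,\dots,m$, build a list as in Section III-A, omitting the weights. The parents at stage $(t,e,0)$ are all atoms that arrive at the tail of $e$ at time $t-1$. At time $0$ there is only $P_0$, at the start node.
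2. Record the atom into which each child is merged.
3. Give each atom $V$ arriving at the goal the stopping cost $\theta\hat\lambda(V)$.
4. Run backward induction, averaging over detections and minimizing over moves from which the goal can still be reached in time. Stopping is an available move at the goal.
5. Return the policy that tracks its current atom and takes the minimizing move.

**Corollary IV.1.** *Fix $n$, and let the edge data satisfy Assumptions II.1–II.3. Suppose that for some $\kappa_1\ge1$ we have $Q_e\succeq I/\kappa_1$ on every edge, and $\Sigma_t\preceq\kappa_1I$ along every walk of at most $T$ steps from the start. Then Algorithm 1 runs in time polynomial in $L$, $T$, $\kappa_1$ and $1/\varepsilon$. Its policy costs at most $1+\varepsilon$ times as much as any policy, and in particular any fixed path of at most $T$ steps.*

The proof is in Appendix E. The hypothesis here bounds every eigenvalue of $\Sigma_t$, because the dominant directions can differ among exponentially many walks.

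## V. Illustrative Results

The examples below are worked analytically; we report no simulations.

**An unstable planar system.** Take one sensor and

$$
F=2\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad P_0=Q=I,\qquad H=(1\ \ 0),\qquad R=1,\qquad p=\tfrac78 .
$$

Since $\lambda_{\min}(H'H)=0$, the bound (2) satisfies $\bar\ell_t\ge4^t$.

The modified Riccati recursion [4] gives $\mathbb E[\ell_t]\le\operatorname{tr}Y_t$, where $Y_0=I$ and

$$
Z_t=FY_{t-1}F'+I,\qquad Y_t=(1-p)Z_t+p\,(Z_t^{-1}+H'H)^{-1}.
$$

Because $H$ has rank one, $Z_t^{-1}Y_t$ has one eigenvalue equal to $1$ and the other at least $1-p$. Hence $\det Y_t\ge\frac18\cdot16\det Y_{t-1}$, and $\operatorname{tr}Y_t\ge2^{t/2}$.

The true mean is bounded, as one expects from [5], [6]. To see this, write the measurement taken $i$ steps ago as

$$
2^{-i}\big(x_t^{(1)}-i\,x_t^{(2)}\big)+e_i,\qquad \operatorname{Var}e_i\le1+\sum_{l\ge1}4^{-l}(1+l^2)<3 .
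$$

Suppose the two latest detections have ages $i<j$. Solving their two equations estimates each coordinate with standard deviation at most $2\sqrt3\,j2^j$, so $\ell_t\le24j^24^j$. A given value of $j$ has probability at most $j8^{1-j}$, and the resulting series converges. Fewer than two detections occur with probability at most $(t+1)8^{1-t}$, and then $\ell_t\le\operatorname{tr}\Sigma_t=O(t^24^t)$. Thus $\sup_t\mathbb E[\ell_t]<\infty$.

So $B_t$ stays bounded, uniformly in the horizon, while both earlier bounds grow exponentially.

**A Dubins vehicle.** For this vehicle, which is the one simulated in [1], we have $n=3$ and $F_t=I+b_te_3'$ with $e_3'b_t=0$. A product of such matrices equals $I+(\sum_tb_t)e_3'$. If $|b_t|$, $\|P_0\|$, $\|Q_t\|$ and $\|Q_t^{-1}\|$ are bounded by constants, then $\kappa$ and $\kappa_1$ are $O(T^3)$. Theorem III.3 and Corollary IV.1 then give polynomial running times for any number of beacons and laser features, of any accuracy.

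## VI. Conclusion and Future Directions

In fixed dimension, with well-scaled motion data, the expected largest eigenvalue under intermittent sensing can be bounded almost exactly in polynomial time if at most two directions of dead-reckoning uncertainty grow faster than polynomially. With three such directions, the time-varying problem is NP-hard to approximate even very roughly.

Our polynomials have high degree, and reducing it is a natural next step. We also leave open the complexity of time-invariant systems with three unstable modes, and that of finding a near-optimal fixed path in a roadmap.

## Appendix

### A. Proof of Theorem III.1

The relation $\approx_c$ is preserved by the map $X\mapsto FXF'$, by adding the same positive semidefinite matrix to both sides, and by inversion. It is therefore preserved by every stage of (1). Also, $X\approx_cY$ and $Y\approx_{c'}Z$ imply $X\approx_{cc'}Z$.

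For the first claim, suppose $P_{t-1}\approx_\beta I$ with $\beta=(2\alpha)^t$. This holds for $t=1$. Then $P_{t,0}\approx_\beta F_tF_t'+Q_t\approx_\alpha I$. It follows that

$$
P_{t,j}\preceq P_{t,0}\preceq\alpha\beta I,\qquad P_{t,j}^{-1}\preceq(\alpha\beta+\alpha)I .
$$

Hence $P_{t,j}\approx_{2\alpha\beta}I$, and the claim follows by induction.

For the second claim, note that $(1+\delta)^{2N}\le e^{\varepsilon/8}\le\theta<2$. Suppose that after $s<N$ stages the selected atom is within a factor $(1+\delta)^{2s}$ of the true covariance. Its selected child $X$ is within the same factor of the next true covariance, so $X\succeq I/(2\Lambda)$. Rounding changes $X$ in norm by at most

$$
\frac{nh}{2}=\frac{\delta}{4\Lambda}\le\frac\delta2\,\lambda_{\min}(X).
$$

The rounded matrix is therefore $\approx_{1+\delta}X$. Merging costs one more factor $1+\delta$, which completes the induction. ∎

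### B. Proof of Theorem III.2

We need three lemmas. The *cone* generated by finitely many matrices is the set of their nonnegative combinations. Constants in $O(\cdot)$ may depend on $n$.

**Lemma B.1.** *Let $G_1,\dots,G_r\succeq0$ be $n\times n$ matrices and let $\Gamma\ge2$. There is a family of $O((r\log\Gamma)^d)$ positive definite matrices with the following property. For each $X\approx_\Gamma I$ in the cone of the $G_i$, some member $\hat X$ satisfies $X\preceq\hat X\preceq3X$.*

*Proof.* Discard zero generators and scale the others to have trace one, so that $G_i\preceq I$. By Carathéodory's theorem for cones, $X=\sum_{i\in J}c_iG_i$ with $|J|\le d$ and $0\le c_i\le\operatorname{tr}X\le n\Gamma$.

Put $\tau=1/(d\Gamma)$. Round each $c_i$ up to the least number $\hat c_i$ of the form $2^k\tau$ with $k\ge0$ an integer. Then $c_i\le\hat c_i\le2c_i+\tau$, so

$$
X\preceq\hat X:=\sum_{i\in J}\hat c_iG_i\preceq2X+\Gamma^{-1}I\preceq3X .
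$$

Each of the at most $d$ terms has $O(r\log\Gamma)$ possible values. ∎

**Lemma B.2.** *Consider a recursion on positive definite $2\times2$ matrices with a fixed initial value. Suppose each step is either a fixed prediction $X\mapsto AXA'+Q$ with $Q\succeq0$, or an update $X\mapsto(X^{-1}+M)^{-1}$ with $M\succeq0$ chosen from a fixed finite set for that step. After any given number of steps, all possible values lie in one cone with positive semidefinite generators. The number of generators is at most one, plus the number of predictions, plus the total size of the finite sets.*

*Proof.* On $2\times2$ matrices the adjugate is linear and preserves positive semidefiniteness. Since $\operatorname{adj}(X^{-1})=X/\det X$,

$$
(X^{-1}+M)^{-1}=\frac{X+(\det X)\operatorname{adj}M}{\det(I+XM)}. \tag{5}
$$

The scalar coefficients in (5) are positive. At an update, it is thus enough to add the generators $\operatorname{adj}M$, one for each allowed $M$. At a prediction, replace each generator $G$ by $AGA'$ and add $Q$. ∎

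For the third lemma, let $n\ge3$ and let every $Q_s\succ0$. Fix $t$. Given any matrices $S_1,\dots,S_{t-1}\succeq0$, let $P(S)$ be the predicted covariance at time $t$ when the total information received at time $s$ is $S_s$. We use the standard identity

$$
z'(FXF'+Q)^{-1}z=\min_x\big[x'X^{-1}x+(z-Fx)'Q^{-1}(z-Fx)\big], \tag{6}
$$

valid for $X,Q\succ0$. Applying it repeatedly gives $z'P(S)^{-1}z=\min\{\mathcal E_S(x):x_t=z\}$, where the *energy* of $x=(x_1,\dots,x_t)$ is

$$
\mathcal E_S(x)=x_1'\Sigma_1^{-1}x_1+\sum_{s=2}^t(x_s-F_sx_{s-1})'Q_s^{-1}(x_s-F_sx_{s-1})+\sum_{s=1}^{t-1}x_s'S_sx_s .
$$

Put $\|y\|_s^2=y'\Sigma_s^{-1}y$. Identity (6) also gives

$$
\|x_s\|_s^2\le\mathcal E_S(x),\qquad \|F_sy\|_s\le\|y\|_{s-1}. \tag{7}
$$

Let the columns of $U_s\in\mathbb R^{n\times2}$ be orthonormal eigenvectors for the two largest eigenvalues of $\Sigma_s$, and put $\Pi_s=U_sU_s'$. Since $\Sigma_s\succeq Q_s\succeq I/\kappa$ and $\lambda_3(\Sigma_s)\le\kappa$,

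$$
\|\Pi_sy\|_s\le\|y\|_s\le\sqrt\kappa\,|y|,\qquad |(I-\Pi_s)y|\le\sqrt\kappa\,\|y\|_s. \tag{8}
$$

Define a planar filter with predicted covariance $U_1'\Sigma_1U_1$ at time $1$ and process covariance $I_2$. Its transition and information matrices are

$$
A_s=U_s'F_sU_{s-1},\qquad \tilde S_s=U_s'S_s(I+S_s)^{-1}U_s .
$$

Completing the square shows that

$$
\xi'\tilde S_s\xi=\min_x\big[x'S_sx+|x-U_s\xi|^2\big]. \tag{9}
$$

Let $\tilde P(S)$ be the predicted covariance of this filter at time $t$. By (6), its inverse is obtained in the same way by minimizing

$$
\tilde{\mathcal E}(\xi)=\|U_1\xi_1\|_1^2+\sum_{s=2}^t|\xi_s-A_s\xi_{s-1}|^2+\sum_{s=1}^{t-1}\xi_s'\tilde S_s\xi_s
$$

with $\xi_t$ prescribed.

**Lemma B.3.** *With $C=6\kappa^3T^3$, we have $P(S)\approx_CU_t\tilde P(S)U_t'+I-\Pi_t$.*

*Proof.* The inverse of the right side is $W=U_t\tilde P(S)^{-1}U_t'+I-\Pi_t$. We compare $W$ with $P(S)^{-1}$ in both directions.

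*Projection.* Suppose $z'P(S)^{-1}z=1$, and choose $x$ with $x_t=z$ and $\mathcal E_S(x)=1$. Put $\xi_s=U_s'x_s$ and $r_s=(I-\Pi_s)x_s$. By (7) and (8), $|r_s|^2\le\kappa$ and $\|U_1\xi_1\|_1\le1$. Also $|x_s-F_sx_{s-1}|^2\le\kappa$. Therefore

$$
|\xi_s-A_s\xi_{s-1}|=|U_s'(x_s-F_sx_{s-1}+F_sr_{s-1})|\le2\kappa^{3/2}.
$$

Taking $x=x_s$ in (9) gives $\xi_s'\tilde S_s\xi_s\le1+\kappa$. Hence

$$
z'Wz\le\tilde{\mathcal E}(\xi)+|r_t|^2\le1+(t-1)(4\kappa^3+1+\kappa)+\kappa\le C .
$$

*Lifting.* Suppose $z'Wz=1$, and choose $\xi$ with $\xi_t=U_t'z$ and $\tilde{\mathcal E}(\xi)+|(I-\Pi_t)z|^2=1$. Set $x_t=z$. For $s<t$, let $x_s$ attain the minimum in (9) for $\xi_s$. Then $\sum_{s<t}x_s'S_sx_s\le1$. The vectors $e_s=x_s-U_s\xi_s$ and $\nu_s=\xi_s-A_s\xi_{s-1}$ all have length at most one.

We have $U_s\xi_s=\Pi_sF_sU_{s-1}\xi_{s-1}+U_s\nu_s$. By (7) and (8),

$$
\|U_s\xi_s\|_s\le\|U_{s-1}\xi_{s-1}\|_{s-1}+\sqrt\kappa ,
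$$

and so $\|U_s\xi_s\|_s\le s\sqrt\kappa$. For $2\le s\le t$,

$$
x_s-F_sx_{s-1}=U_s\nu_s+e_s-F_se_{s-1}-(I-\Pi_s)F_sU_{s-1}\xi_{s-1}.
$$

By (7) and (8) again, this vector has length at most $2+\kappa+(s-1)\kappa\le2\kappa T$. Finally, $\|x_1\|_1\le1+\sqrt\kappa$. Thus

$$
z'P(S)^{-1}z\le\mathcal E_S(x)\le4\kappa+4\kappa^3T^2(t-1)+1\le C . \qquad∎
$$

*Proof of Theorem III.2.* For $n=1$, every covariance lies in the cone generated by $1$. For $n=2$, Lemma B.2 places $\mathcal R_{t,j}$ in a cone with $O(N)$ generators. In both cases, Theorem III.1 and Lemma B.1 with $\Gamma=\Lambda$ give part 1.

We prove part 2 in three steps.

*Step 1: reducing the possible information matrices.* Let $S_s=\sum_j\gamma_{j,s}M_{j,s}$. The matrix $S_s+(\Lambda T)^{-1}I$ lies in the cone of $I,M_{1,s},\dots,M_{m,s}$ and is $\approx_{\Lambda T}I$. For each $s$, Lemma B.1 gives a family of $K_1=O((m\log(\Lambda T))^d)$ matrices, independent of $\gamma$, with a member $\hat S_s$ satisfying

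$$
S_s\preceq\hat S_s\preceq3S_s+3(\Lambda T)^{-1}I .
$$

Theorem III.1 with $\gamma=0$ gives $\Sigma_s\preceq\Lambda I$, so (7) implies $|x_s|^2\le\Lambda\,\mathcal E_S(x)$. Hence $\mathcal E_S\le\mathcal E_{\hat S}\le6\,\mathcal E_S$, and

$$
P_{t,0}(\gamma)=P(S)\approx_6P(\hat S).
$$

*Step 2: covering the predicted covariances.* The matrices $U_s$ and $A_s$ do not depend on $\gamma$. The planar filter driven by $\hat S$ has at most $K_1$ choices at each update. By Lemma B.2, all the matrices $\tilde P(\hat S)$ lie in one cone with at most $T(K_1+1)$ generators. Step 1 and Lemma B.3 give

$$
P_{t,0}(\gamma)\approx_{6C}U_t\tilde P(\hat S)U_t'+I-\Pi_t .
$$

In particular, $\tilde P(\hat S)\approx_{6C\Lambda}I_2$. Lemma B.1 in dimension two now covers these planar matrices, within a factor $3$, by $K_2=O((TK_1\log(C\Lambda))^3)$ matrices $Y$. The matrices $Z=U_tYU_t'+I-\Pi_t$ form a $(K_2,18C)$-cover of $\mathcal R_{t,0}$.

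*Step 3: covering the sensor stages.* If $P_{t,0}\approx_{18C}Z$, then

$$
P_{t,j}^{-1}\approx_{18C}Z^{-1}+\sum_{i\le j}\gamma_{i,t}M_{i,t}.
$$

For each $Z$, the right side lies in a cone with $m+1$ generators and is $\approx_{18C\Lambda}I$. Applying Lemma B.1 and inverting gives a cover of $\mathcal R_{t,j}$ of size $O(K_2(m\log(C\Lambda))^d)$. Its factor is $54C=324\kappa^3T^3$. ∎

### C. Proofs of Theorem III.3 and Corollary III.1

**Lemma C.1.** *If $\mathcal R_{t,j}$ has a $(K,c)$-cover, then the list at stage $(t,j)$ has at most $K(1+8nc^2/\delta)^d$ atoms.*

*Proof.* Every atom is selected by some pattern. By Theorem III.1, its matrix is $\approx_{2c}$ to a member of the cover. Consider the atoms assigned to one member, and apply a congruence that takes this member to $I$. The transformed matrices have entries in $[-2c,2c]$ and eigenvalues at least $1/(2c)$.

Divide $[-2c,2c]$ into at most $1+8nc^2/\delta$ intervals of length at most $\delta/(2nc)$. Suppose two of the matrices have each of their $d$ independent entries in the same interval. They then differ in norm by at most $\delta/(2c)$, so they are $\approx_{1+\delta}$ to each other. The merging rule excludes this. ∎

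*Proof of Theorem III.3.* By independence and induction on the stages, the weight of an atom is the probability that $\gamma$ selects it. Thus $B_t=\mathbb E[\theta\hat\lambda(V_{t,m})]$.

Since $\lambda_{\max}(V)\ge1/(2\Lambda)$, we have $\hat\lambda(V)\le\lambda_{\max}(V)+h\le\theta\lambda_{\max}(V)$. Theorem III.1 therefore gives, for every pattern,

$$
\ell_t\le\theta\hat\lambda(V_{t,m})\le\theta^3\ell_t\le(1+\varepsilon)\ell_t. \tag{10}
$$

Taking expectations proves the stated inequalities.

Theorem III.2 and Lemma C.1 bound the length of every list by a polynomial of the required form. A stage uses at most quadratically many comparisons in the lengths of its two lists, and each comparison consists of two exact semidefiniteness tests.

The numbers involved are short. Stored entries are multiples of $h$ of size at most $2\Lambda$, so they have $O(\log(\Lambda/\delta))$ bits. The weights have as a common denominator the product of the denominators of the $p_{j,t}$, which has $O(L)$ bits. Finally, $\hat\lambda(V)$ is found by binary search with semidefiniteness tests. Each operation thus takes polynomial time. ∎

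*Proof of Corollary III.1.* For $n\le2$ the first case of Theorem III.3 applies, so let $n\ge3$. Consider the real invariant subspace of $F'$ belonging to its eigenvalues of modulus at most one. Its dimension is at least $n-2$. For unit vectors $u$ in it, the Jordan form gives $|(F')^su|=O((1+s)^{n-1})$. Hence

$$
u'\Sigma_tu=u'F^tP_0(F')^tu+\sum_{s=0}^{t-1}u'F^sQ(F')^su=O(t^{2n-1}),
$$

with constants depending on the fixed matrices. By the Courant–Fischer theorem, $\lambda_3(\Sigma_t)=O(t^{2n-1})$. So $\kappa$ is polynomial in $T\le L$. ∎

### D. Proof of Theorem III.4

**Part 1.** We reduce from Subset Sum, which is NP-complete [20]. Given positive integers $a_0,a_1,\dots,a_k<2^b$, it asks whether $\sum_{i\in J}a_i=a_0$ for some $J\subseteq\{1,\dots,k\}$.

Fix an integer $c\ge2$ with $(c+2)(1-\eta)<c$, and set $r=(k+b)^c$ and $D=(k+1)r$. By increasing $b$, we may assume that $k+b$ exceeds any required constant.

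*Construction.* Let $n=3$, with state $z=(x,y,w)$ and $P_0=Q_t=I$. The sensor measures $w$ with unit noise. We describe each $F_t$ by an assignment, which leaves unmentioned coordinates unchanged. There are three building blocks.

- *Reset* is one step $w\leftarrow0$.
- *Load*$(a)$ is $b$ steps $w\leftarrow2w+\beta x$, where $\beta$ runs through the $b$ binary digits of $a$, most significant first. Without noise, its effect is $w\leftarrow2^bw+ax$.
- A *window* is a run of steps with $F_t=I$ and detection probability $\frac12$. Outside windows, the detection probability is zero.

The system runs as follows.

1. Perform $D$ steps $x\leftarrow2x$.
2. For $i=1,\dots,k$, perform this round: Reset; $D$ steps $w\leftarrow2w$; a window $\mathsf A_i$ of length $r$; Load$(a_i)$; a window $\mathsf B_i$ of length $r$; one step $y\leftarrow y+w$.
3. Finish with: Reset; Load$(a_0)$; one step $w\leftarrow w-y$; a window $\mathsf C$ of length $D$; one step $(y,w)\leftarrow(0,0)$.

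Every $F_t$ is an integer matrix of norm at most $3$, and $T=O((k+b)^{c+2})$. Call a window *missed* if it contains no detection. By (6),

$$
\ell_T=\max\Big\{|z_T|^2:\ |z_0|^2+\sum_t|z_t-F_tz_{t-1}|^2+\sum_t\gamma_{1,t}w_t^2\le1\Big\}, \tag{11}
$$

where the maximum is over sequences $z_0,\dots,z_T$. We call the constrained quantity the energy, and $z_t-F_tz_{t-1}$ the disturbance.

*Suppose a solution $J$ exists.* With probability $2^{-kr}$, the window $\mathsf B_i$ is missed for every $i\in J$ and $\mathsf A_i$ is missed for every $i\notin J$. On this event, take $z_0=(1,0,0)$, so that $x=2^D$ after the first $D$ steps. Use no disturbance, except to set $w=-a_i2^{-b}$ at the Reset of each round $i\notin J$.

If $i\in J$, then $w=0$ throughout $\mathsf A_i$, and the round adds $a_i2^D$ to $y$. If $i\notin J$, then $w=0$ throughout $\mathsf B_i$, and the round adds nothing. Hence $w=0$ throughout $\mathsf C$.

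Every detected value of $w$ is therefore zero. The energy is at most $k+1$, and $|z_T|^2=4^D$. Scaling the sequence in (11) gives

$$
\mathbb E[\ell_T]\ge\frac{2^{-kr}4^D}{k+1}=\frac{2^{D+r}}{k+1}. \tag{12}
$$

*Suppose no solution exists.* Take any sequence of energy at most one. The initial state, each disturbance and each detected value of $w$ then have size at most one. Let $\xi$ be the value of $x$ after the first $D$ steps. Then $|\xi|\le2^{D+1}$, and $|x-\xi|\le T$ from then on. Since $T\le2^D$,

$$
|z_T|^2\le(|\xi|+T)^2+1\le10\cdot4^D. \tag{13}
$$

Call a pattern *bad* if $\mathsf C$ is missed or if at least $k+1$ of the other $2k$ windows are missed. This has probability at most $\big(1+\binom{2k}{k+1}\big)2^{-D}\le4^k2^{-D}$.

Consider a pattern that is not bad, and put $\Delta=2^bT$. The block Load$(a)$ changes $w$ to $2^bw+a\xi$, up to an error of at most $2^b(T+1)\le2\Delta$. Let $u_i$ and $v_i$ be the values of $w$ at the ends of $\mathsf A_i$ and $\mathsf B_i$. Then $|v_i-2^bu_i-a_i\xi|\le3\Delta$. We obtain two implications:

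- a detection in $\mathsf A_i$ gives $|u_i|\le r$, and hence $|v_i-a_i\xi|\le4\Delta$;
- a detection in $\mathsf B_i$ gives $|v_i|\le r\le\Delta$.

If some round has detections in both windows, then $|\xi|\le5\Delta$.

Otherwise every round has a missed window. As at most $k$ are missed, each round has exactly one. Let $J$ be the set of rounds with a detection in $\mathsf A_i$. Just before the step $w\leftarrow w-y$,

$$
\Big|y-\xi\sum_{i\in J}a_i\Big|\le(4k+2)\Delta,\qquad |w-a_0\xi|\le3\Delta .
$$

The detection in $\mathsf C$ forces these same values to satisfy $|w-y|\le D+2\le\Delta$. Since $a_0-\sum_{i\in J}a_i$ is a nonzero integer, we conclude that $|\xi|\le(4k+6)\Delta$.

In either case, (11) and the first inequality in (13) give $\ell_T\le122k^2\Delta^2$. This is at most $2^D$ for large $k+b$. Using (13) on the bad patterns,

$$
\mathbb E[\ell_T]\le10\cdot4^k2^D+2^D\le11\cdot4^k2^D. \tag{14}
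$$

The ratio of (12) to (14) is $2^r/(11(k+1)4^k)$. By the choice of $c$, it exceeds $2^{T^{1-\eta}}$ for large $k+b$. Comparing a $2^{T^{1-\eta}}$-tight bound with the right side of (12) therefore decides Subset Sum.

For $n>3$, add unobserved coordinates on which $F_t=0$. Their variances equal one, and they do not change $\ell_T$, which is at least one.

**Part 2.** Khachiyan [19] proved that it is NP-hard to decide whether given vectors $h_1,\dots,h_m\in\mathbb Z^n$, with $m\ge n$, include $n$ linearly dependent ones. For a positive integer $r$, put $q=2^{-r}$ and $\sigma=1+\sum_j|h_j|^2$. Take $T=1$, $F_1=0$, $P_0=Q_1=I$, and

$$
p_{j,1}=1-q,\qquad M_{j,1}=\sigma^{n-1}q^{-(m-n+1)}h_jh_j' .
$$

Then $\kappa=1$.

If the detected vectors do not span $\mathbb R^n$, then $\ell_1=1$. If they do, the integer matrix $\sum_j\gamma_{j,1}h_jh_j'$ has determinant at least one and norm at most $\sigma$. Its least eigenvalue is at least $\sigma^{1-n}$, so $\ell_1\le q^{m-n+1}$.

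If $n$ dependent vectors exist, the event that all the others are missed gives $\mathbb E[\ell_1]\ge q^{m-n}$. Otherwise, failure to span needs at least $m-n+1$ misses, and $\mathbb E[\ell_1]\le(2^m+1)q^{m-n+1}$. The gap is $2^r/(2^m+1)$.

If the vectors have total bit length $L_0$, then $L\le r\cdot\operatorname{poly}(L_0)$. Taking $r$ to be a sufficiently high fixed power of $L_0$ makes the gap exceed $2^{L^{1-\eta}}$.

**Part 3.** Take $n=2$, $T=1$, $F_1=0$ and $P_0=Q_1=I$. Given a Subset Sum instance, use $k$ sensors with information $\operatorname{diag}(a_j,0)$ and detection probability $\frac12$. Add one sensor with information $\operatorname{diag}(0,s)$ and detection probability one, where $s\ge0$ is an integer. With $X=\sum_{j=1}^k\gamma_{j,1}a_j$,

$$
f(s):=\mathbb E[\ell_1]=\mathbb E\max\Big\{\frac1{1+X},\frac1{1+s}\Big\},\qquad f(s)-f(s+1)=\frac{\Pr[X>s]}{(s+1)(s+2)} .
$$

Take $1/\varepsilon=2^{k+2}(s+1)(s+2)$. Since $f\le1$, two $(1+\varepsilon)$-tight bounds determine the integer $2^k\Pr[X>s]$ to within $\frac14$, and hence exactly. Doing this for $s=a_0-1$ and $s=a_0$ decides whether $\Pr[X=a_0]>0$. Here $\log(1/\varepsilon)=O(k+b)$. ∎

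### E. Proof of Corollary IV.1

By monotonicity of (1), every predicted covariance on an edge $e$ lies between $Q_e$ and the dead-reckoning covariance of the walk taken. It is therefore $\approx_{\kappa_1}I$.

Apply Step 3 of Appendix B with $Z=I$. For each $(t,e,j)$, it covers the covariances reachable over all walks and patterns by polynomially many matrices, within a factor $3\kappa_1$. The proof of Theorem III.1 applies along each walk. The proof of Lemma C.1 then bounds every list by a polynomial in $L$, $T$, $\kappa_1$ and $1/\varepsilon$.

The atoms and their recorded transitions form a finite-horizon Markov decision process of polynomial size. Backward induction finds a policy that is optimal for it among all history-dependent policies. The values have polynomial bit length. Indeed, a common denominator is that of $\theta h$ times the $T$th power of the product of the denominators of all the $p_{j,e}$.

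This process has the same moves and detection probabilities as the original problem. By (10), its stopping cost lies between $\ell$ and $(1+\varepsilon)\ell$ on every history. Let $\mathcal J$ and $\hat{\mathcal J}$ denote the true and approximate costs, and let $\hat\pi$ be the returned policy. For every policy $\pi$,

$$
\mathcal J(\hat\pi)\le\hat{\mathcal J}(\hat\pi)\le\hat{\mathcal J}(\pi)\le(1+\varepsilon)\,\mathcal J(\pi). \qquad∎
$$
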